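\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{maintheorem}{Result}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\cA{{\mathcal A}}
\newcommand\cJ{{\mathcal J}}
\newcommand\cL{{\mathcal L}}
\newcommand\cP{{\mathcal P}}
\newcommand\cR{{\mathcal R}}
\newcommand\bE{{\mathbb E}}
\newcommand\bP{{\mathbb P}}
\newcommand\bR{{\mathbb R}}
\newcommand\fB{{\mathfrak B}}
\newcommand\fD{{\mathfrak D}}
\newcommand\fH{{\mathfrak H}}
\newcommand\fK{{\mathfrak K}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sign}

\title[Optimal response for dissipative SDEs on $\bR^d$]{Optimal response for dissipative stochastic differential equations on $\bR^d$: a sharp growth condition for drift perturbations}
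\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study stochastic differential equations on $\bR^d$ driven by additive standard Brownian noise, with a locally bounded drift satisfying $\langle b(x),x\rangle\le c_1-c_2|x|^p$ for $|x|\geq1$, where $p,c_2>0$. We perturb the drift within this class, in directions bounded by a nondecreasing function $h(|x|)$. We prove that the stationary density has linear response in a polynomially weighted $L^1$ norm, for all such drifts and directions, if and only if an explicit integral of $h$ converges. The integral has one form for $d=1$ and another for $d\ge2$. When it converges, we also allow simultaneous, possibly non-local, perturbations of the transition kernel. An optimal perturbation for a given observable then exists in every closed bounded convex set of feasible perturbations in a Hilbert space. It is unique if the set is strictly convex and the response is not constant on it. When the integral diverges, we construct a smooth system for which the optimal rate of response is infinite.
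\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

The long-time statistics of a random dynamical system are described by its stationary measure. To predict or to steer these statistics, one needs to know how the measure moves when the system is modified. If it moves differentiably, one speaks of \emph{linear response}. One can then ask which feasible perturbation increases the average of a given observable at the highest rate. This is the \emph{optimal response} problem.

For hyperbolic dynamics, linear response goes back to Ruelle \cite{Ruelle97}; see \cite{Baladi14} for a survey. Several sufficient conditions are known for stochastic differential equations (SDEs) on $\bR^d$. Hairer and Majda \cite{HM10} gave an abstract criterion based on a spectral gap in a weighted $C^1$ norm, and verified it for a class of polynomial drifts. Pardoux and Veretennikov \cite{PV03}, and Bogachev, Shaposhnikov and Veretennikov \cite{BSV16}, proved differentiability of stationary densities under growth restrictions on the coefficients; see also \cite{AJLR}. Koltai, Lie and Plonka \cite{KLP} differentiated finite-time transfer operators with respect to the drift. Several of these works allow more general noise than we do.

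Optimal response was studied for finite Markov chains in \cite{ADF18}, and for kernel operators on compact spaces in \cite{AFG22}. Two later papers are the closest to the present one. Del Sarto, Galatolo and Jain \cite{DGJ} considered dissipative SDEs on $\bR^d$. They proved linear response, and existence and uniqueness of the optimal perturbation, for compactly supported perturbations of the time-one kernel. Such a perturbed kernel need not come from an SDE, and they left open the case of non-compact perturbations, in particular those of the drift. With Flandoli and Ni \cite{DFGJN}, they then treated bounded drift perturbations on the torus.

Here we treat drift perturbations on $\bR^d$, and we determine exactly how fast they may grow. For example, consider the class of drifts with $\langle b(x),x\rangle\le c_1-c_2|x|^2$ used in \cite{DGJ}, and let $d\ge2$. Linear response in $L^1$ holds for every drift of the class, and every perturbation within the class in a direction bounded by the nondecreasing function $h(|x|)$, if and only if
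\begin{equation}\label{eq:example}
\int_1^\infty h(r)\,r^{d+2c_1}\,(\log r)\,e^{-c_2r^2}\,dr<\infty .
\end{equation}
No continuity or growth assumption is made on the unperturbed drift. We know of no earlier necessary and sufficient condition of this kind. Our setting also includes weaker dissipativity, unbounded observables and non-local kernel perturbations, and the two main results of \cite{DGJ} are special cases of ours.

\section{Settings and Results}\label{sec:results}

Let $W$ be a standard Brownian motion in $\bR^d$, and consider
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+dW_t .
\end{equation}
Fix $p>0$, $c_1\in\bR$ and $c_2>0$. We denote by $\fD$ the convex set of Borel vector fields $b$ with the following two properties.
\begin{description}
\item[A] (Local boundedness) $b$ is bounded on every ball $B_R=\{|x|<R\}$.
\item[B] (Dissipativity) $\langle b(x),x\rangle\le c_1-c_2|x|^p$ for almost every $x$ with $|x|\ge1$.
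\end{description}
The drifts of \cite{DGJ} are locally Lipschitz and satisfy \textbf{B} with $p=2$.

For $b\in\fD$, equation \eqref{eq:sde} is well posed and has a unique stationary probability measure $\mu_b=f_b\,dx$ (Theorem~\ref{thm:classical}). We write $\cA_b=\frac12\Delta+b\cdot\nabla$ for the generator. The transfer operator $\cL_b$ is the Markov operator on $L^1$ that sends the density of $X_0$ to that of $X_1$.

For $\alpha\ge0$ put $\rho_\alpha(x)=(1+|x|^2)^{\alpha/2}$ and $\norm{f}_{L^1_\alpha}=\int\rho_\alpha|f|$. For $r\ge1$ define
\[
m(r)=r^{d-1+2c_1}\exp\Big(-\frac{2c_2}{p}r^p\Big),\qquad
U_\alpha(r)=1+\int_1^r s^{\alpha+1-p}\,ds,
\]
and let $U_\alpha(r)=1$ for $r<1$. We identify functions of $r$ with radial functions on $\bR^d$. An \emph{envelope} is a nondecreasing function $h:[0,\infty)\to(0,\infty)$. Its size is measured by
\begin{equation}\label{eq:test}
I_\alpha(h)=
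\begin{cases}
\displaystyle\int_1^\infty h(r)\,r^{\alpha+1-p}\,m(r)\,dr, & d=1,\\[3mm]
\displaystyle\int_1^\infty h(r)\,r^{p-1}\,U_\alpha(r)\,m(r)\,dr, & d\ge2.
\end{cases}
\end{equation}
Fix $\bar\delta>0$. The feasible directions at $b\in\fD$ are the Borel vector fields in
\[
P_h(b)=\{\eta:\ |\eta(x)|\le h(|x|)\text{ a.e.},\ \ b+\bar\delta\eta\in\fD\}.
\]
By convexity, $b+\delta\eta\in\fD$ for $\eta\in P_h(b)$ and $0\le\delta\le\bar\delta$. As in \cite{DGJ}, limits in $\delta$ are taken from the right.

\begin{maintheorem}\label{res:drift}
Let $\alpha\ge0$ and let $h$ be an envelope.
\begin{enumerate}
\item Suppose $I_\alpha(h)<\infty$ and let $b\in\fD$. For each $\eta\in P_h(b)$ there is $\cR(\eta)\in L^1_\alpha$ such that
\[
\lim_{\delta\to0}\ \sup_{\eta\in P_h(b)}\norm{\frac{f_{b+\delta\eta}-f_b}{\delta}-\cR(\eta)}_{L^1_\alpha}=0 .
\]
The same holds in the supremum norm on any ball. If $|\phi|\le\rho_\alpha$, then
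\begin{equation}\label{eq:formula}
\int\phi\,\cR(\eta)\,dx=\int\eta\cdot\nabla u_\phi\,d\mu_b ,
\end{equation}
where $u_\phi$ is the solution of $\cA_bu_\phi=\mu_b(\phi)-\phi$ given by Proposition~\ref{prop:poisson}.
\item Suppose $I_\alpha(h)=\infty$. Then there are $C^\infty$ vector fields $b\in\fD$ and $\eta\in P_h(b)$, and a Borel observable with $|\phi|\le\rho_\alpha$, such that
\[
\limsup_{\delta\to0}\frac{\mu_{b+\delta\eta}(\phi)-\mu_b(\phi)}{\delta}=+\infty .
\]
\end{enumerate}
\end{maintheorem}

For $p=2$, $\alpha=0$ and $d\geq2$, the condition $I_\alpha(h)<\infty$ is \eqref{eq:example}. The condition is exact for the class $\fD$ as a whole. A particular drift may tolerate larger perturbations.

\begin{remark}\label{rem:outward}
Perturbations may point outwards. Suppose that $\langle\eta(x),x\rangle\le C|x|^p$ for $|x|\ge1$, and that $|\eta(x)|\le Ce^{a|x|^p}$ with $0\le a<2c_2/p$. After lowering $c_2$ slightly and taking $\bar\delta$ small, part (1) applies to $\eta$ for every $\alpha$.
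\end{remark}

Next we perturb the kernel as well. Fix a compact set $D\subset\bR^d$, possibly empty. Following \cite{DGJ}, let $\fB_\gamma$ be the Banach space with norm
\[
\norm{f}_{\fB_\gamma}=\norm{f}_{L^1_\gamma}+\norm{1_Df}_2 ,
\]
and let $\fB^0_\gamma$ be its subspace of functions with zero integral. Fix $\gamma>0$ with $\gamma\ge\alpha$, and put $\gamma'=\gamma+\max(2-p,0)$. Let $\fK$ be the space of bounded operators $\fB_\gamma\to\fB^0_{\gamma'}$.

An operator $Kf(y)=\int\dot\kappa(x,y)f(x)\,dx$ with $\int\dot\kappa(x,y)\,dy=0$ belongs to $\fK$ if $\dot\kappa\in L^2(D\times D)$. It also belongs to $\fK$ if $\norm{\dot\kappa(x,\cdot)}_{\fB_{\gamma'}}\le C\rho_\gamma(x)$, with no condition on the support.

\begin{maintheorem}\label{res:mixed}
Suppose $I_\alpha(h)<\infty$, $b\in\fD$ and $\eta\in P_h(b)$. Let $\cL_0=\cL_b$, $f_0=f_b$, and
\[
\cL_\delta=\cL_{b+\delta\eta}+\delta K+K_\delta,\qquad K,K_\delta\in\fK,\quad \norm{K_\delta}_\fK=o(\delta).
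\]
\begin{enumerate}
\item For small $\delta$ there is a unique $f_\delta\in\fB_\gamma$ with $\cL_\delta f_\delta=f_\delta$ and $\int f_\delta=1$.
\item The limit $\dot\cL f_0=\lim_{\delta\to0}\delta^{-1}(\cL_\delta-\cL_0)f_0$ exists in $\fB_\alpha$.
\item The series $(Id-\cL_0)^{-1}\dot\cL f_0:=\sum_{n\ge0}\cL_0^n\dot\cL f_0$ converges in $L^1$, and
\[
\lim_{\delta\to0}\norm{\frac{f_\delta-f_0}{\delta}-(Id-\cL_0)^{-1}\dot\cL f_0}_{\fB_\alpha}=0 .
\]
Its sum is $\cR(\eta,K):=\cR(\eta)+\sum_{n\ge0}\cL_0^nKf_0$.
\end{enumerate}
\end{maintheorem}

Taking $\eta=0$, $h=1$, $p=\alpha=\gamma=2$ and kernels in $L^2(D\times D)$ gives \cite[Result~1]{DGJ}, with convergence in the strong norm instead of $L^1$. As there, $\cL_\delta$ and $f_\delta$ need not be positive when the kernel is perturbed.

For the optimisation, fix $|\phi|\le\rho_\alpha$ and set $\cJ(\eta,K)=\int\phi\,\cR(\eta,K)\,dx$. A closed convex set is \emph{strictly convex} if the open segment between any two distinct points of it lies in its interior relative to its closed affine hull.

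\begin{maintheorem}\label{res:opt}
Suppose $I_\alpha(h)<\infty$ and $b\in\fD$. Let $\fH$ be a Hilbert space continuously embedded in $L^1_{\rm loc}(\bR^d;\bR^d)\times\fK$. Let $P$ be a nonempty, closed, bounded and convex subset of $\fH$ contained in $P_h(b)\times\fK$.
\begin{enumerate}
\item $\cJ$ has a maximiser on $P$. It is unique if $P$ is strictly convex and $\cJ$ is not constant on $P$.
\item Suppose that $P$ consists of drift perturbations only. For every $\delta\in(0,\bar\delta]$, the map $\eta\mapsto\mu_{b+\delta\eta}(\phi)$ has a maximiser $\eta_\delta$ on $P$, and
\[
\mu_{b+\delta\eta_\delta}(\phi)=\mu_b(\phi)+\delta\max_P\cJ+o(\delta).
\]
If $\cJ$ has a unique maximiser, then $\eta_\delta$ converges to it weakly in $\fH$ as $\delta\to0$.
\end{enumerate}
\end{maintheorem}

Part (1) gives \cite[Result~2]{DGJ} when $\fH$ is the space of kernels in $L^2(D\times D)$ with zero average in $y$. By Result~\ref{res:drift}(2), if $I_\alpha(h)=\infty$ the best gain per unit amplitude over $P_h(b)$ can be unbounded.

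\subsection*{Overview of the paper}
Section~\ref{sec:to} contains the estimates on stationary densities, the transfer operator and the Poisson equation. No spectral gap is used. Section~\ref{sec:response} proves Result~\ref{res:drift}(1) and Result~\ref{res:mixed}. Its main tool is an energy estimate on thin spherical shells, in which the size of the drift at infinity does not appear. Section~\ref{sec:opt} proves Result~\ref{res:opt}. Section~\ref{sec:examples} proves Result~\ref{res:drift}(2). For $d\ge2$ we use a tangential drift that makes the angle of $X_t$ remember how far the current excursion has gone. The appendix lists the classical facts that we use without proof.

\section{Transfer operator and stationary densities}\label{sec:to}

A family in $\fD$ is \emph{locally bounded} if it is bounded in $L^\infty(B_R)$ for every $R$. In this section, constants may depend on $d,p,c_1,c_2,D$ and on the weight exponents. Those in Sections~\ref{sec:tails} and~\ref{sec:resolvent} are uniform over locally bounded families of drifts. We write $A\asymp B$ if $A/B$ is bounded above and below by positive constants.

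\subsection{Lyapunov functions and tails}\label{sec:tails}
Put $\lambda_b(x)=-\cA_b|x|$ for $x\neq0$. Assumption \textbf{B} says that
\begin{equation}\label{eq:radial}
\lambda_b(x)\ge-\frac{m'(r)}{2m(r)}=c_2r^{p-1}-\frac{d-1+2c_1}{2r},\qquad r=|x|\ge1 .
\end{equation}
For radial $F$ we have $\cA_bF=\frac12F''-\lambda_bF'$. Hence, for each $\gamma\ge0$, there are $c>0$ and $R_\gamma>1$ such that
\begin{equation}\label{eq:lyap}
\cA_bU_\gamma\le-c\rho_\gamma,\qquad \cA_b\rho_\gamma\le0\qquad\text{on }\{|x|\ge R_\gamma\}.
\end{equation}
In particular $\cA_b\rho_\gamma\le C$ everywhere, so $\rho_\gamma(X_t)+C(1-t)$ is a nonnegative supermartingale on $[0,1]$. With $\cP_tv(x)=\bE_xv(X_t)$, this gives
\begin{equation}\label{eq:moments}
\cP_t\rho_\gamma\le\rho_\gamma+C\quad(t\le1),\qquad
\bP_x\Big(\sup_{t\le1}|X_t|\ge R\Big)\le C\rho_\gamma(x)R^{-\gamma}.
\end{equation}

\begin{lemma}\label{lem:tail}
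There are $R_*>2$ and $C$, depending only on $d,p,c_1,c_2$, with the following property. Let $b\in\fD$, and let $\nu$ be the density of $|x|$ under $\mu_b$. Then $\lambda_b\ge0$ on $\{|x|\ge R_*\}$, and
\[
\nu(r)\le Cm(r),\qquad\int_{|x|\geq r}\lambda_b\,d\mu_b\le Cm(r)\qquad(r\ge R_*).
\]
\end{lemma}

\begin{proof}
The sign of $\lambda_b$ follows from \eqref{eq:radial}. For $\psi\in C_c^\infty(1,\infty)$, apply the stationarity identity \eqref{eq:stationary} to $v(x)=\int_{|x|}^\infty\psi$. This shows that, as distributions on $(1,\infty)$,
\[
\nu'(r)=-2\int_{|x|=r}\lambda_bf_b\le\frac{m'(r)}{m(r)}\,\nu(r).
\]
So $\nu/m$ is nonincreasing, and $\nu(r)/m(r)\le(\int_1^2m)^{-1}$ for $r\ge2$. Integrating the equality gives $2\int_{r\le|x|\le s}\lambda_b\,d\mu_b=\nu(r)-\nu(s)\le\nu(r)$. Let $s\to\infty$.
\end{proof}

\begin{lemma}\label{lem:stability}
Let $(b_n)$ be a locally bounded sequence in $\fD$ that converges to $b\in\fD$ in the sense of distributions. Then $f_{b_n}\to f_b$ locally uniformly and in every $L^1_\gamma$.
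\end{lemma}

\begin{proof}
By \eqref{eq:local}, every subsequence of $(f_{b_n})$ has a further subsequence converging locally uniformly to some $f$. By Lemma~\ref{lem:tail} it converges in every $L^1_\gamma$, so $f$ is a probability density. On each ball $b_n\to b$ weakly-$*$ in $L^\infty$, so we can pass to the limit in \eqref{eq:stationary}. Theorem~\ref{thm:classical}(2) gives $f=f_b$.
\end{proof}

\subsection{The transfer operator and its resolvent}\label{sec:resolvent}

\begin{lemma}\label{lem:regular}
For $\gamma\ge0$ and $R>0$,
\[
\norm{\cL_bf}_{L^1_\gamma}\le C\norm{f}_{L^1_\gamma},\qquad\norm{\cL_bf}_{L^\infty(B_R)}\le C_R\norm{f}_1 .
\]
If $b_n,b\in\fD$ and $b_n\to b$ in $L^\infty_{\rm loc}$, then $\cL_{b_n}f\to\cL_bf$ in $\fB_\gamma$ for every $f\in L^1_\gamma$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:moments}. For the second, let $X_0$ have density $f$ and let $\pi_t$ be the density of $X_t$. Let $T_t=e^{t\Delta/2}$, and let $\chi\in C_c^\infty(B_{R+1})$ equal $1$ on $B_R$. It\^o's formula for $(\chi T_{t-s}\psi)(X_s)$, with $\psi\in C_c^\infty$, gives
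\[
\chi\pi_t=T_{t/2}(\chi\pi_{t/2})+\int_{t/2}^tT_{t-s}\Big[\pi_s\cA_b\chi-\dv\big((\chi b+\nabla\chi)\pi_s\big)\Big]ds .
\]
If $1/q-1/\tilde q=1/(2d)$, the norms of $T_s$ and $T_s\dv$ from $L^q$ to $L^{\tilde q}$ are $O(s^{-1/4})$ and $O(s^{-3/4})$. So a bound on $\sup_{\varepsilon\le t\le1}\norm{\pi_t}_{L^q(B_R)}$ for all $\varepsilon$ and $R$ implies the same with $\tilde q$ in place of $q$. Starting at $q=1$, we reach $q=\infty$ in $2d$ steps.

By these uniform bounds, it is enough to prove the last claim for a compactly supported probability density $f$. Stop the two processes at time $1$ or when they leave $B_R$. By Girsanov's theorem, the relative entropy of their laws is at most $\frac12\norm{b_n-b}_{L^\infty(B_R)}^2$. Pinsker's inequality and \eqref{eq:moments} then give $\cL_{b_n}f\to\cL_bf$ in $L^1$. The sequence is bounded in $L^1_{\gamma+1}$ and in $L^\infty(D)$, so it converges in $\fB_\gamma$.
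\end{proof}

The next bound is a uniform version of a standard consequence of a drift condition \cite[Chapter~14]{MT}. Its proof adapts the weighted norm argument of Hairer and Mattingly \cite{HMat}.

\begin{proposition}\label{prop:resolvent}
Let $\gamma>0$. For $f\in\fB^0_{\gamma'}$,
\begin{equation}\label{eq:resolvent}
\sum_{n\ge0}\norm{\cL_b^nf}_{\fB_\gamma}\le C\norm{f}_{\fB_{\gamma'}} .
\end{equation}
Thus $G_b=\sum_{n\ge0}\cL_b^n$ is bounded from $\fB^0_{\gamma'}$ to $\fB^0_\gamma$. If $b_n,b\in\fD$ and $b_n\to b$ in $L^\infty_{\rm loc}$, then $G_{b_n}\to G_b$ strongly. Finally, $\norm{\cL_b^nf}_1\to0$ for every $f\in L^1$ with zero integral.
\end{proposition}

\begin{proof}
Let $\hat U$ be a smooth positive function equal to $U_\gamma/c$ for $|x|\ge2$, with $c$ as in \eqref{eq:lyap}. Then $\cA_b\hat U\le C-\rho_\gamma$, so
\[
\cP_1\hat U+\int_0^1\cP_t\rho_\gamma\,dt\le\hat U+C .
\]
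By \eqref{eq:moments}, $\cP_1\rho_\gamma\le\cP_t\rho_\gamma+C$ for $t\leq1$. Hence $V=\hat U+\rho_\gamma$ satisfies, for some $C_0\geq1$,
\[
\cP_1V\le V-\rho_\gamma+C_0,\qquad V\le C\rho_{\gamma'} .
\]

Choose $R\ge1$ with $\{\rho_\gamma\le8C_0\}\subset B_R$. Let $x\in B_R$ and let $F$ be a Borel set. Brownian motion from $x$ stays in $B_{R+1}$ up to time $1$ and ends in $F$ with probability at least $c|F\cap B_1|$. Girsanov's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:minor}
\bP_x(X_1\in F)\ge c'|F\cap B_1|^2 .
\end{equation}
Put $\varepsilon=c'|B_1|^2/4$ and $\norm{f}_*=\int(C_0/\varepsilon+V)|f|$. We claim that, when $\int f=0$,
\begin{equation}\label{eq:decrease}
\norm{\cL_bf}_*\le\norm{f}_*-\tfrac12\norm{f}_{L^1_\gamma}.
\end{equation}
By homogeneity, assume that the positive and negative parts $f_\pm$ are probability densities. Then
\[
\int V|\cL_bf|\le\int V|f|-\norm{f}_{L^1_\gamma}+2C_0 .
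\]
This proves \eqref{eq:decrease} if $\norm{f}_{L^1_\gamma}\ge4C_0$. Otherwise, each of $f_\pm$ has mass at least $1/2$ in $B_R$. Apply \eqref{eq:minor} to $F=\{\cL_bf_+\le\cL_bf_-\}$ and to its complement. We get $\int\min(\cL_bf_+,\cL_bf_-)\ge\varepsilon$, that is, $\norm{\cL_bf}_1\le\norm{f}_1-2\varepsilon$. This gain cancels the term $2C_0$, and \eqref{eq:decrease} follows again.

Summing \eqref{eq:decrease} along the iterates gives $\sum_n\norm{\cL_b^nf}_{L^1_\gamma}\le2\norm{f}_*$. By Lemma~\ref{lem:regular}, $\norm{1_D\cL_b^nf}_2\le C\norm{\cL_b^{n-1}f}_1$ for $n\ge1$. This proves \eqref{eq:resolvent}.

For the remaining claims we may assume, by density, that $f$ is bounded, has compact support and has zero integral. Then \eqref{eq:resolvent}, with $\gamma'$ in place of $\gamma$, gives $\norm{\cL_b^jf}_{\fB_{\gamma'}}\to0$. Write $G_{b_n}f=\sum_{i<j}\cL_{b_n}^if+G_{b_n}\cL_{b_n}^jf$. Lemma~\ref{lem:regular} yields
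\[
\limsup_n\norm{G_{b_n}f-G_bf}_{\fB_\gamma}\le C\Vert\cL_b^jf\Vert_{\fB_{\gamma'}},
\]
and we let $j\to\infty$.
\end{proof}

\subsection{The Poisson equation}
Bounding the solution of the Poisson equation by a Lyapunov function is classical \cite{GM96}. We prove the version needed here. Fix $q\in(d,\infty)$, so that $W^{2,q}_{\rm loc}\subset C^1$.

\begin{proposition}\label{prop:poisson}
Let $b\in\fD$ and $|\phi|\le\rho_\alpha$. There is a unique $u_\phi\in W^{2,q}_{\rm loc}$ of polynomial growth with
\[
\cA_bu_\phi=\mu_b(\phi)-\phi,\qquad u_\phi(0)=0 .
\]
It satisfies $|u_\phi|\le CU_\alpha$ and $\sup_{B_R}|\nabla u_\phi|\le C_R$. If $d=1$, then also $|u_\phi'(x)|\le C|x|^{\alpha+1-p}$ for $|x|\ge1$. The constants depend on $b$ but not on $\phi$.
\end{proposition}

\begin{proof}
We begin with two facts about a function $v\in W^{2,q}_{\rm loc}$ of polynomial growth.

(a) \emph{If $\cA_bv$ has polynomial growth, then $\mu_b(\cA_bv)=0$.} For the stationary process, $\sup_{t\le1}|X_t|$ has all moments, by \eqref{eq:moments} and Lemma~\ref{lem:tail}. So the local martingale $v(X_t)-v(X_0)-\int_0^t\cA_bv(X_s)\,ds$ is a martingale on $[0,1]$. Take its expectation at $t=1$.

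(b) \emph{If $\cA_bv=0$, then $v$ is constant.} Choose $\gamma$ with $v=o(\rho_\gamma)$. By \eqref{eq:lyap} and the maximum principle, $v\le\max_{|x|\le R_\gamma}v+\varepsilon\rho_\gamma$ for every $\varepsilon>0$. So $v$ attains its maximum, and the strong maximum principle applies.

Uniqueness follows from (b). For existence, let $n>R_\alpha$ and solve
\[
\cA_bu_n=a_n-\phi\ \text{ in }B_n,\qquad u_n=0\ \text{ on }\partial B_n ,
\]
choosing the constant $a_n$ so that $u_n(0)=0$. This is possible because the Dirichlet solution of $\cA_by=-1$ is positive at $0$. Put $M_n=|a_n|+\max_{|x|\le R_\alpha}|u_n|$. By \eqref{eq:lyap} and the maximum principle on $B_n\setminus \overline{B}_{R_\alpha}$,
\begin{equation}\label{eq:barrier}
|u_n|\le C(1+M_n)U_\alpha\quad\text{on }B_n .
\end{equation}

Suppose that $M_n\to\infty$ along a sequence $n\to\infty$, where $\phi$ may vary with $n$. By \eqref{eq:barrier} and interior estimates, a subsequence of $(u_n/M_n,a_n/M_n)$ converges to a pair $(v,a)$. The convergence of the functions is weak in $W^{2,q}_{\rm loc}$ and locally uniform. The limit satisfies
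\[
\cA_bv=a,\qquad|v|\le CU_\alpha,\qquad v(0)=0,\qquad|a|+\max_{|x|\le R_\alpha}|v|=1 .
\]
But (a) gives $a=0$, and then (b) gives $v=0$, a contradiction. So $M_n$ is bounded for large $n$, uniformly in $\phi$. A subsequential limit $(u,a)$ of $(u_n,a_n)$ satisfies $\cA_bu=a-\phi$ and $|u|\le CU_\alpha$, and $a=\mu_b(\phi)$ by (a). Interior estimates give the local gradient bound.

Let $d=1$. Then $f_b'=2bf_b$, so $(f_bu')'=2(\mu_b(\phi)-\phi)f_b$. By \textbf{B}, $f_b(y)/f_b(x)\le m(y)/m(x)$ for $1\le x\le y$. The function $f_bu'$ has a limit at $+\infty$. This limit is $0$, since otherwise $u$ would grow faster than any polynomial. Thus, for $x\ge1$,
\[
|u'(x)|\le\frac{C}{m(x)}\int_x^\infty y^\alpha m(y)\,dy\le Cx^{\alpha+1-p}.
\]
The case $x\le-1$ is symmetric.
\end{proof}

\section{Perturbations and linear response}\label{sec:response}

Formally, $\mu_{b+\xi}(\phi)-\mu_b(\phi)=\int\xi\cdot\nabla u_\phi\,d\mu_{b+\xi}$. This is a familiar way to compare stationary measures; see \cite{HM10,BRS18}. Since $b$ may grow arbitrarily fast, local elliptic estimates give no useful bound on $\nabla u_\phi$ at infinity. We bound it instead in mean, by an inequality of Caccioppoli type with respect to the perturbed stationary measure.

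\subsection{An energy estimate on shells}
For integers $k\geq2$ put
\[
r_k=k^{1/p},\qquad S_k=\{r_k\le|x|<r_{k+1}\},\qquad S_k^*=\{k-1\le|x|^p<k+2\},
\]
\[
\beta_k=r_k^{p-1},\qquad m_k=m(r_k),\qquad \bar U_k=U_\alpha(r_k),\qquad h_k=h(r_k).
\]
On $S_k^*$, each of $|x|$, $m$ and $U_\alpha$ is comparable to its value at $r_k$, uniformly in $k$. Moreover,
\begin{equation}\label{eq:elementary}
r_{k+1}-r_k\asymp\beta_k^{-1},\qquad r_k^\alpha\le C\beta_k^2\bar U_k,\qquad\int_{r_k}^\infty r^\alpha m\,dr\asymp\frac{r_k^\alpha m_k}{\beta_k}.
\end{equation}
The second relation follows from $U_\alpha(r)\ge cr^{\alpha+2-p}$, and the third from l'H\^opital's rule. Define
\[
w_k=r_k^\alpha\beta_k^{-2}m_k\quad(d=1),\qquad\qquad w_k=\bar U_km_k\quad(d\ge2).
\]
In both cases $w_k\le C\bar U_km_k$ and $w_{k+1}\asymp w_k$. Since $h$ is monotone,
\begin{equation}\label{eq:series}
I_\alpha(h)<\infty\iff\sum_kh_kw_k<\infty\iff\sum_kh_{k+2}w_k<\infty .
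\end{equation}

Fix $k_0\geq3$ with $r_{k_0-1}\ge R_*$. Let $\zeta$ be a fixed smooth function whose derivative is supported in $(-1,2)$, and let $\chi(x)=\zeta(|x|^p-k)$ with $k\ge k_0$. For any $\tilde b\in\fD$ we have $|\cA_{\tilde b}\chi|\le C(\beta_k^2+\beta_k\lambda_{\tilde b})1_{S_k^*}$. So Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:cutoff}
|\nabla\chi|\le C\beta_k,\qquad\mu_{\tilde b}(S_k^*)\le C\frac{m_k}{\beta_k},\qquad\int|\cA_{\tilde b}\chi|\,d\mu_{\tilde b}\le C\beta_km_k ,
\end{equation}
with $C$ independent of $k$ and $\tilde b$. We write $\chi_k$ for such a function with $0\le\zeta\le1$, $\zeta=1$ on $(-\infty,0]$ and $\zeta=0$ on $[1,\infty)$.

\begin{lemma}\label{lem:energy}
Let $b$ and $\tilde b=b+\xi$ belong to $\fD$, let $|\phi|\le\rho_\alpha$, and let $k\ge k_0$. If $d\ge2$, assume that $|\xi|\le\beta_k$ on $S_k^*$. Then
\begin{gather}
\int_{S_k}|\nabla u_\phi|\,d\mu_{\tilde b}\le Cw_k,\label{eq:shell}\\
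\Big|\mu_{\tilde b}(\phi)-\mu_b(\phi)-\int\chi_k\,\xi\cdot\nabla u_\phi\,d\mu_{\tilde b}\Big|\le C\beta_k\bar U_km_k .\label{eq:truncated}
\end{gather}
Here $u_\phi$ is the Poisson solution for $b$, and $C$ does not depend on $\xi$, $\phi$ or $k$.
\end{lemma}

\begin{proof}
Write $u=u_\phi$ and $\bar\phi=\phi-\mu_b(\phi)$. Then $|\bar\phi|\le C\rho_\alpha$ and $\cA_{\tilde b}u=-\bar\phi+\xi\cdot\nabla u$.

For $d=1$, \eqref{eq:shell} follows from the pointwise bound on $u'$ and \eqref{eq:cutoff}. For $d\ge2$, choose $\chi$ as above with $0\le\chi\le1$, equal to $1$ on $S_k$ and to $0$ outside $S_k^*$. Apply \eqref{eq:stationary} for $\tilde b$ to $\chi^2u^2$:
\[
\int\chi^2|\nabla u|^2d\mu_{\tilde b}=\int\Big[2\chi^2u\bar\phi-2\chi^2u\,\xi\cdot\nabla u-4\chi u\,\nabla\chi\cdot\nabla u-u^2\cA_{\tilde b}(\chi^2)\Big]d\mu_{\tilde b}.
\]
The two terms containing $\nabla u$ sum to at most $\frac12\chi^2|\nabla u|^2+C\beta_k^2\bar U_k^21_{S_k^*}$. The bounds \eqref{eq:cutoff} apply to $\chi^2$ as well. With \eqref{eq:elementary} they give
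\[
\int_{S_k}|\nabla u|^2d\mu_{\tilde b}\le C\big(\bar U_kr_k^\alpha+\beta_k^2\bar U_k^2\big)\frac{m_k}{\beta_k}+C\bar U_k^2\beta_km_k\le C\bar U_k^2\beta_km_k .
\]
Since $\mu_{\tilde b}(S_k)\le Cm_k/\beta_k$, the Cauchy--Schwarz inequality proves \eqref{eq:shell}.

In any dimension, \eqref{eq:stationary} applied to $\chi_ku$ shows that the left side of \eqref{eq:truncated} equals
\[
\Big|\int\big[(1-\chi_k)\bar\phi+\nabla\chi_k\cdot\nabla u+u\,\cA_{\tilde b}\chi_k\big]d\mu_{\tilde b}\Big| .
\]
By Lemma~\ref{lem:tail}, \eqref{eq:shell} and \eqref{eq:cutoff}, the three terms are bounded by constant multiples of $r_k^\alpha m_k/\beta_k$, $\beta_kw_k$ and $\beta_k\bar U_km_k$. Each is $O(\beta_k\bar U_km_k)$.
\end{proof}

\subsection{Perturbations of the drift}
The perturbation $\delta\eta$ need not satisfy the hypothesis of Lemma~\ref{lem:energy} on all shells. We cut off just before the first shell where it may fail. The resulting error is $\delta$ times one term of the series \eqref{eq:series}, up to a constant.

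\begin{proof}[Proof of Result~\ref{res:drift}(1)]
All estimates below are uniform in $\eta\in P_h(b)$ and in $|\phi|\le\rho_\alpha$. Put
\[
v_\delta=\frac{f_{b+\delta\eta}-f_b}{\delta},\qquad E_n=\sum_{k\ge n}h_{k+2}w_k ,
\]
so that $E_n\to0$. If $d\ge2$, let $j=j(\delta)$ be the least $k\ge k_0$ with $\delta h_{k+2}>\beta_k$. Let $j=\infty$ if there is no such $k$, or if $d=1$. Then $j(\delta)\to\infty$ as $\delta\to0$, and Lemma~\ref{lem:energy} applies with $\xi=\delta\eta$ for $k_0\le k<j$.

Fix $n\ge k_0$ and take $\delta$ so small that $j>n$. If $j<\infty$, use \eqref{eq:truncated} with $k=j-1$. Its right side is at most
\[
C\beta_jw_j\le C\delta h_{j+2}w_j\le C\delta E_n .
\]
If $j=\infty$, use \eqref{eq:truncated} with $k\geq n$ so large that $\beta_k\bar U_km_k\le\delta E_n$. In both cases, \eqref{eq:shell} bounds the contribution of $S_n,\dots,S_k$ to the integral in \eqref{eq:truncated} by $C\delta E_n$. Therefore
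\begin{equation}\label{eq:key}
\Big|\int\phi\,v_\delta\,dx-\int_{|x|<r_n}\eta\cdot\nabla u_\phi\,d\mu_{b+\delta\eta}\Big|\le CE_n .
\end{equation}
Taking $n=k_0$ and the supremum over $\phi$ shows that $\norm{v_\delta}_{L^1_\alpha}\le C$ for small $\delta$. So replacing $\mu_{b+\delta\eta}$ by $\mu_b$ in \eqref{eq:key} costs at most $C_n\delta$. Also, \eqref{eq:shell} with $\xi=0$ gives
\begin{equation}\label{eq:dominate}
\int_{|x|\ge r_n}h\,|\nabla u_\phi|\,d\mu_b\le CE_n .
\end{equation}
We conclude that, for small $\delta$ with $j(\delta)>n$,
\[
\Big|\int\phi\,v_\delta\,dx-\int\eta\cdot\nabla u_\phi\,d\mu_b\Big|\le C_n\delta+CE_n .
\]
Let $\delta\to0$ and then $n\to\infty$. By duality, $v_\delta$ is Cauchy in $L^1_\alpha$, uniformly in $\eta$. Its limit $\cR(\eta)$ satisfies \eqref{eq:formula}.

Finally, $\frac12\Delta v_\delta=\dv(bv_\delta+\eta f_{b+\delta\eta})$. Apply \eqref{eq:local} first to $f_{b+\delta\eta}$ and then to $v_\delta$. This gives $f_{b+\delta\eta}-f_b=O(\delta)$ uniformly on balls. Applying it once more, to $v_\delta-v_{\delta'}$, gives the uniform convergence on balls.
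\end{proof}

\subsection{Simultaneous perturbations of the kernel}

\begin{proof}[Proof of Result~\ref{res:mixed}]
Write $b_\delta=b+\delta\eta$ and $Q_\delta=\delta K+K_\delta$. By Proposition~\ref{prop:resolvent}, $G_{b_\delta}Q_\delta$ has norm $O(\delta)$ on $\fB_\gamma$. So for small $\delta$ the equation
\begin{equation}\label{eq:fixed}
f_\delta=f_{b_\delta}+G_{b_\delta}Q_\delta f_\delta
\end{equation}
has exactly one solution in $\fB_\gamma$. It has integral $1$, and applying $Id-\cL_{b_\delta}$ shows that $\cL_\delta f_\delta=f_\delta$. Conversely, let $f\in\fB_\gamma$ be a fixed point of $\cL_\delta$ with integral $1$. Then $f-f_{b_\delta}-G_{b_\delta}Q_\delta f$ has zero integral and is fixed by $\cL_{b_\delta}$. It vanishes by the last claim of Proposition~\ref{prop:resolvent}. This proves (1).

With $v_\delta$ as in the previous proof,
\[
\frac{(\cL_\delta-\cL_0)f_0}{\delta}=(Id-\cL_{b_\delta})v_\delta+\frac{Q_\delta f_0}{\delta}.
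\]
By Result~\ref{res:drift}(1) and Lemma~\ref{lem:regular}, this converges in $\fB_\alpha$ to
\[
\dot\cL f_0=(Id-\cL_0)\cR(\eta)+Kf_0 ,
\]
which proves (2).

By Lemma~\ref{lem:stability} and \eqref{eq:fixed}, $f_\delta\to f_0$ in $\fB_\gamma$. Hence $\delta^{-1}Q_\delta f_\delta\to Kf_0$ in $\fB^0_{\gamma'}$. The operators $G_{b_\delta}$ are uniformly bounded and converge strongly, so
\[
\frac{f_\delta-f_0}{\delta}=v_\delta+G_{b_\delta}\frac{Q_\delta f_\delta}{\delta}\longrightarrow\cR(\eta)+G_bKf_0\quad\text{in }\fB_\alpha .
\]
Since $\int\cR(\eta)=0$, we have $\cL_0^n\cR(\eta)\to0$ in $L^1$. By telescoping, $\sum_n\cL_0^n\dot\cL f_0$ converges in $L^1$ to the same limit. This proves (3).
\end{proof}

\section{Optimisation of response}\label{sec:opt}

The convexity argument in the first part of the proof is the one used in \cite{AFG22,DGJ,DFGJN}.

\begin{proof}[Proof of Result~\ref{res:opt}]
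By \eqref{eq:formula},
\[
\cJ(\eta,K)=\int\eta\cdot\nabla u_\phi\,d\mu_b+\int\phi\,G_bKf_b\,dx ,
\]
so $\cJ$ is affine on $P$. The set $P$ is weakly sequentially compact. Suppose that $(\eta_n,K_n)\to(\eta,K)$ weakly in $P$. The second term is a bounded linear functional on $\fK$, so it converges. In the first term, the integral over a ball converges because $f_b\nabla u_\phi$ is locally bounded. The tails are uniformly small by \eqref{eq:dominate}. Thus $\cJ$ is weakly sequentially continuous on $P$ and attains its maximum.

Suppose that $P$ is strictly convex and that there are two distinct maximisers. Their midpoint $z$ is a maximiser in the relative interior of $P$. If $\cJ(y)<\cJ(z)$ for some $y\in P$, then $z+t(z-y)$ belongs to $P$ for small $t>0$ and has a larger value than $z$. So $\cJ$ must be constant on $P$. This proves (1).

For (2), Lemma~\ref{lem:stability} shows that $\eta\mapsto\mu_{b+\delta\eta}(\phi)$ is weakly sequentially continuous on $P$. Hence $\eta_\delta$ exists. By Result~\ref{res:drift}(1),
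\[
\sup_{\eta\in P}\big|\mu_{b+\delta\eta}(\phi)-\mu_b(\phi)-\delta\cJ(\eta,0)\big|=o(\delta).
\]
This gives the expansion, and also $\cJ(\eta_\delta,0)\to\max_P\cJ$. Every weak limit point of $\eta_\delta$ therefore maximises $\cJ$, which proves the last claim.
\end{proof}

\begin{remark}
The whole set $P_h(b)$ is covered, by taking $\fH=L^2(h^{-2}e^{-|x|}dx;\bR^d)$. By Remark~\ref{rem:outward}, so is the unit ball of
\[
\fH=\{(1+|x|^2)^{(p-1)/2}v:\ v\in H^s(\bR^d;\bR^d)\},\qquad s>d/2,
\]
normed by $\norm{v}_{H^s}$. On this ball, if $\cJ\not\equiv0$, the optimal perturbation is the normalisation of $\sum_i\big(\int e_i\cdot\nabla u_\phi\,d\mu_b\big)e_i$, where $(e_i)$ is an orthonormal basis. This is the expansion behind the numerical schemes of \cite{DGJ,DFGJN}. A single Poisson solution determines all the coefficients.
\end{remark}

\section{Examples with infinite response}\label{sec:examples}

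In this section $I_\alpha(h)=\infty$, so that $\sum_kh_kw_k=\infty$. We construct smooth $b\in\fD$ and $\eta\in P_h(b)$ with
\begin{equation}\label{eq:goal}
\limsup_{\delta\to0}\delta^{-1}\norm{f_{b+\delta\eta}-f_b}_{L^1_\alpha}=\infty .
\end{equation}
This implies Result~\ref{res:drift}(2). Indeed, take a sequence $\delta_j\to0$ realising \eqref{eq:goal}. The uniform boundedness principle gives one observable $|\phi|\le\rho_\alpha$ whose difference quotients are unbounded along it. If necessary, replace $\phi$ by $-\phi$.

Fix a smooth vector field $b_*(x)=F(|x|)x$ with equality in \textbf{B} for $|x|\ge1$. If $p=2$ and $c_1\ge0$, take $F(r)=c_1\zeta(r)r^{-2}-c_2$, where $0\le\zeta\le1$ is smooth, vanishes near $0$ and equals $1$ on $[1,\infty)$. Our examples then satisfy the hypotheses of \cite{DGJ} on all of $\bR^d$. Extend $m$ to $(0,1)$ by $m'/(2m)=\cA_{b_*}|x|$.

A \emph{profile} is a smooth function $g\ge0$ on $[0,\infty)$ that vanishes on $[0,2]$. Put
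\[
\eta_g(x)=-g(|x|)\frac{x}{|x|},\qquad H_g(r)=\int_0^rg,\qquad Z_g=\int_0^\infty me^{-2H_g}\,dr .
\]
A locally bounded field $\tau$ is \emph{tangential} if $\langle\tau(x),x\rangle=0$. Every drift $b_*+\tau+\eta_g$ belongs to $\fD$, and $\eta_g\in P_h(b_*+\tau)$ if $g\le h$.

Fix a nonzero $\psi\in C_c^\infty(0,\frac12)$ with $0\le\psi\le1$. For $k\ge k_0$ define
\[
g_k(r)=h_k\,\psi\Big(\frac{r-r_k}{r_{k+1}-r_k}\Big).
\]
These profiles have disjoint supports, and satisfy $g_k\le h$ and $\int g_k\asymp h_k/\beta_k$.

\subsection{Dimension one}
Take $b=b_*$, $g=\sum_kg_k$ and $\eta=\eta_g$. By \eqref{eq:elementary},
\[
\int\rho_\alpha H_gf_b\,dx\ge c\sum_k\frac{h_k}{\beta_k}\int_{r_{k+1}}^\infty r^\alpha m\,dr\ge c'\sum_kh_kw_k=\infty .
\]
We have $f_{b+\delta\eta}=(Z_0/Z_{\delta g})e^{-2\delta H_g}f_b$. Suppose that \eqref{eq:goal} fails. Since $H_g(|x|)=0$ on $[-1,1]$, we get $Z_0/Z_{\delta g}=1+O(\delta)$. It follows that $\int\rho_\alpha(1-e^{-2\delta H_g})f_b\,dx=O(\delta)$. Dividing by $\delta$ and using Fatou's lemma contradicts the display above.

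\subsection{Higher dimensions: the height of an excursion}
Let $d\ge2$. Under the drift $b_*+\tau+\eta_g$, the stationary process never visits the origin. By It\^o's formula, $Y_t=|X_t|$ is a diffusion on $(0,\infty)$ with unit noise and drift $m'/(2m)-g$. Its law does not depend on $\tau$, and it is reversible with stationary density $me^{-2H_g}/Z_g$. We index the stationary process by $t\le0$.

Fix $R>2$, and fix $k_1\ge k_0$ with $a:=r_{k_1}>R+1$. Define
\[
\sigma=\sup\{t\le0:\ Y_t<a\},\qquad M=\max_{\sigma\le t\le0}Y_t .
\]
By recurrence, $\sigma>-\infty$ almost surely. On $\{Y_0>a\}$, the variable $M$ is the height reached so far by the current excursion above $a$.

The function $\Phi_g(r)=\int_a^re^{2H_g}/m$ is a scale function for $Y$. By time reversal, $\bP(M>s\mid Y_0=r)=\Phi_g(r)/\Phi_g(s)$ for $a<r<s$. So for $k>k_1$ and $r\in(a,r_k)$ we have $\bP(Y_0\in dr,\ r_k<M\le r_{k+1})=q_k^g(r)\,dr$, where
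\begin{equation}\label{eq:q}
q_k^g(r)=\frac{m(r)e^{-2H_g(r)}}{Z_g}\,\Phi_g(r)\Big(\frac1{\Phi_g(r_k)}-\frac1{\Phi_g(r_{k+1})}\Big).
\end{equation}
Write $\norm{v}_{(k)}=\int_a^{r_k}\rho_\alpha|v|\,dr$. We first show that the law of the pair $(Y_0,M)$ can respond arbitrarily strongly.

\begin{lemma}\label{lem:height}
Let $g^0\le h$ be a profile supported in $[0,R)$, and let $\Gamma>0$. There are $n\geq k_1+2$, $\delta\in(0,1/\Gamma)$, and a compactly supported profile $g\le h$ equal to $g^0$ on $[0,R]$, such that
\[
\sum_{k=k_1+2}^n\big\Vert q_k^{\delta g}-q_k^0\big\Vert_{(k)}>\Gamma\delta .
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $a$, but not on $k$ or $n$. For a compactly supported profile $g$, the derivative $\dot q_k[g]=\partial_\delta q_k^{\delta g}|_{\delta=0}$ exists uniformly on $(a,r_k)$. It is linear in $g$.

Take $g=g_k$. Then $H_{g_k}=0$ on $[0,r_k]$, and $1/Z_{\delta g_k}$ increases with $\delta$. Hence \eqref{eq:q} gives
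\[
\dot q_k[g_k](r)\ge\frac{m(r)\Phi_0(r)}{Z_0\,\Phi_0(r_{k+1})^2}\int_{r_k}^{r_{k+1}}\frac{2H_{g_k}}{m}\,ds .
\]
On the second half of $[r_k,r_{k+1}]$ we have $H_{g_k}\asymp h_k/\beta_k$. So the integral is at least $ch_k/(\beta_k^2m_k)$. By l'H\^opital's rule, $\Phi_0(r)\asymp r^{1-p}/m(r)$ for $r\ge r_{k_1+1}$. Therefore, for $k\ge k_1+2$,
\[
\norm{\dot q_k[g_k]}_{(k)}\ge ch_km_k\int_{r_{k_1+1}}^{r_k}r^{\alpha+1-p}\,dr\ge c'h_kw_k .
\]

To avoid cancellations between shells, let $g=g^0+\sum_{k=k_1+2}^n\epsilon_kg_k$, where the $\epsilon_k$ are independent and uniform on $\{0,1\}$. Condition on all of them except $\epsilon_k$, and use $\norm{y+z}+\norm{y}\ge\norm{z}$. This gives $\bE\norm{\dot q_k[g]}_{(k)}\ge\frac12\norm{\dot q_k[g_k]}_{(k)}$. Since $\sum h_kw_k=\infty$, for large $n$ some realisation has $\sum_{k=k_1+2}^n\norm{\dot q_k[g]}_{(k)}>\Gamma$. Fix it, and take $\delta$ small.
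\end{proof}

\subsection{Recording the height in the angle}
An observable depends only on $X_0$, and cannot see $M$ directly. We now choose a tangential drift under which the shell containing $M$ can be read from the angle of $X_0$, with high probability.

\begin{lemma}\label{lem:record}
Let $g,\delta,n,\Gamma$ be as in Lemma~\ref{lem:height}, and let $\tau^0$ be a smooth tangential field supported in $B_R$. There is a smooth compactly supported tangential field $\tau$, equal to $\tau^0$ on $B_R$, such that
\begin{equation}\label{eq:large}
\norm{f_{b_*+\tau+\delta\eta_g}-f_{b_*+\tau}}_{L^1_\alpha}>\Gamma\delta .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the field.} Let $\vartheta(x)=\arccos(x_1/|x|)\in[0,\pi]$. Let $\theta$ be the increasing affine function of $\vartheta$ that equals $k_1-1$ at $\vartheta=\pi/4$ and $n+2$ at $\vartheta=3\pi/4$. Write $[\theta]=\lfloor\theta+\frac12\rfloor$. For $r\ge a$ define the level
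\[
\ell(r)=
\begin{cases}
k_1,&a\le r\le r_{k_1+1},\\
k,&r_k<r\le r_{k+1},\quad k_1<k\le n,\\
n+1,&r>r_{n+1}.
\end{cases}
\]
Put
\[
\Sigma(x)=
\begin{cases}
\sgn\big(k_1-\theta(x)\big),&|x|<a,\\
\sgn\big(\max\{\ell(|x|),[\theta(x)]\}-\theta(x)\big),&|x|\ge a.
\end{cases}
\]
For $\Lambda>0$ define, away from the $x_1$-axis,
\[
\tau_\Lambda=\tau^0+\Lambda\,\Sigma\,\frac{\nabla\theta}{|\nabla\theta|^2}\,1_{\{|x|>a-1\}} .
\]
This field is tangential. It is locally bounded because $|\nabla\vartheta|=1/|x|$. Just below radius $a$ it resets $\theta$ to $k_1$. Above radius $a$ it raises $\theta$ to the current level, and otherwise holds $\theta$ near an integer.

Let $X$ be stationary for the drift $b_*+\tau_\Lambda+\delta'\eta_g$, where $\delta'\in\{0,\delta\}$, and write $\theta_t=\theta(X_t)$. We shall prove that
\begin{equation}\label{eq:record}
\lim_{\Lambda\to\infty}\bP\big(Y_0>a,\ |\theta_0-\ell(M)|\ge\tfrac12\big)=0 .
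\end{equation}

\emph{Step 2: the motion of the angle.} Fix $T>0$, and define $N$ on $[-T,0]$ by $N_{-T}=0$ and
\[
dN_t=1_{\{Y_t>a-1\}}\Big(\nabla\theta(X_t)\cdot dW_t+\tfrac12\Delta\theta(X_t)\,1_{\{k_1-1\le\theta_t\le n+2\}}\,dt\Big).
\]
We have $\Delta\vartheta=(d-2)|x|^{-2}\cot\vartheta$. This is nonnegative for $\vartheta<\pi/4$ and nonpositive for $\vartheta>3\pi/4$. If $d\ge3$, the process avoids the $x_1$-axis, by Girsanov's theorem, and It\^o's formula applies to $\theta$. If $d=2$, then $\vartheta$ is the distance from a continuous argument of $X_t$ to $2\pi\mathbb Z$. In that case the It\^o--Tanaka formula adds a nondecreasing term carried by $\{\vartheta=0\}$ and a nonincreasing term carried by $\{\vartheta=\pi\}$.

Radial drifts do not act on $\theta$. So on any interval $[s,t]\subset[-T,0]$ on which $Y>a-1$,
\begin{align}
\theta_t-\theta_s&\le\Lambda\int_s^t\Sigma(X_u)\,du+N_t-N_s&&\text{if $\theta>k_1-1$ on $[s,t]$},\label{eq:upper}\\
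\theta_t-\theta_s&\ge\Lambda\int_s^t\Sigma(X_u)\,du+N_t-N_s&&\text{if $\theta<n+2$ on $[s,t]$}.\label{eq:lower}
\end{align}
The coefficients of $N$ are bounded independently of $\Lambda$. By Kolmogorov's criterion, its $\frac13$-H\"older seminorm is bounded in probability, uniformly in $\Lambda$. Hence the event
\[
\Omega'=\Big\{|N_t-N_s|\le\tfrac18+\tfrac\Lambda2(t-s)\ \text{ for all }-T\le s\le t\le0\Big\}
\]
has probability tending to $1$ as $\Lambda\to\infty$.

\emph{Step 3: proof of \eqref{eq:record}.} Suppose $Y_0>a$, and put $k=\ell(M)$. By continuity of $Y$ and the definition of $\sigma$, there are nondegenerate intervals $J_0\subset(-\infty,\sigma)$ and $J_1\subset(\sigma,0)$ such that:
\begin{itemize}
\item $Y<a$ on $J_0$, and $a-1<Y<r_{k_1+1}$ from the start of $J_0$ until $\sigma$;
\item $\ell(Y)=k$ on $J_1$.
\end{itemize}
Let $\Omega_{T,\varepsilon}$ be the event that $Y_0>a$ and that such intervals, of length $\varepsilon$, exist in $[-T,0]$. It depends only on $Y$. So its probability does not depend on $\Lambda$, and tends to $\bP(Y_0>a)$ as $T\to\infty$ and $\varepsilon\to0$.

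Fix $T$ and $\varepsilon$. Take $\Lambda$ so large that $\Lambda\varepsilon/2-1/8$ exceeds the length of the range of $\theta$. On $\Omega_{T,\varepsilon}\cap\Omega'$ we argue as follows.
\begin{enumerate}
\item[(i)] \emph{$\theta\le k$ at some time in $J_0$.} Otherwise $\Sigma=-1$ throughout $J_0$. By \eqref{eq:upper}, $\theta$ would decrease by at least $\Lambda\varepsilon/2-1/8$, which is impossible.
\item[(ii)] \emph{From that time on, $\theta<k+\frac12$.} In this period $\ell(Y)\le k$ whenever $Y\ge a$. So $\Sigma=-1$ whenever $k<\theta<k+\frac12$. On an upward crossing of this interval, \eqref{eq:upper} would give $\frac12\le\frac18$.
\item[(iii)] \emph{$\theta\ge k$ at some time in $J_1$.} Otherwise $\Sigma=1$ throughout $J_1$, and \eqref{eq:lower} gives a contradiction as in (i).
\item[(iv)] \emph{From that time on, $\theta>k-\frac12$.} After $\sigma$ we have $Y\ge a$. So $\Sigma=1$ whenever $k-\frac12<\theta<k$, and \eqref{eq:lower} excludes a downward crossing of this interval.
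\end{enumerate}
Thus $|\theta_0-k|<\frac12$ on $\Omega_{T,\varepsilon}\cap\Omega'$. Let $\Lambda\to\infty$, and then $T\to\infty$ and $\varepsilon\to0$. This proves \eqref{eq:record}.

\emph{Step 4: conclusion.} Consider the bounded observable
\[
\phi(x)=\rho_\alpha(x)\sum_{k=k_1+2}^n\sgn\big(q_k^{\delta g}(|x|)-q_k^0(|x|)\big)\,1_{\{a<|x|<r_k\}}\,1_{\{|\theta(x)-k|<1/2\}} .
\]
It satisfies $|\phi|\le\rho_\alpha$. By \eqref{eq:record} and the definition of $q_k^g$,
\[
\lim_{\Lambda\to\infty}\big(\mu_{b_*+\tau_\Lambda+\delta\eta_g}(\phi)-\mu_{b_*+\tau_\Lambda}(\phi)\big)=\sum_{k=k_1+2}^n\big\Vert q_k^{\delta g}-q_k^0\big\Vert_{(k)}>\Gamma\delta .
\]
So \eqref{eq:large} holds with $\tau=\tau_\Lambda$ for some $\Lambda$.

It remains to smooth the field. Truncate $\tau_\Lambda-\tau^0$ at a large radius, mollify it, and project it orthogonally onto $x^\perp$. This gives a locally bounded sequence of smooth tangential fields, compactly supported in $\{|x|>R\}$, that converges to $\tau_\Lambda-\tau^0$ almost everywhere. By Lemma~\ref{lem:stability}, the strict inequality \eqref{eq:large} persists far enough along the sequence.
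\end{proof}

\begin{proof}[Proof of Result~\ref{res:drift}(2) for $d\ge2$]
Start with $\tau^{(0)}=0$, $g^{(0)}=0$ and $R^{(0)}=3$. At stage $j\geq1$, apply Lemmas~\ref{lem:height} and~\ref{lem:record} with $\Gamma=j$ to the data of stage $j-1$. We obtain $\delta_j<1/j$, and smooth compactly supported $\tau^{(j)}$ and $g^{(j)}\le h$, that satisfy \eqref{eq:large}. They agree with $\tau^{(j-1)}$ and $g^{(j-1)}$ up to radius $R^{(j-1)}$.

Choose $R^{(j)}\ge R^{(j-1)}+1$ beyond their supports. Take it so large that \eqref{eq:large} remains true when the two drifts are changed in any way, within $\fD$, outside $B_{R^{(j)}}$. This is possible by Lemma~\ref{lem:stability}.

The sequences $\tau^{(j)}$ and $g^{(j)}$ are eventually constant on bounded sets. Their limits $\tau$ and $g\le h$ are therefore smooth. For $b=b_*+\tau$ and $\eta=\eta_g$ we have $\norm{f_{b+\delta_j\eta}-f_b}_{L^1_\alpha}>j\delta_j$ for every $j$. This proves \eqref{eq:goal}.
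\end{proof}

\appendix

\section{Recap of elliptic diffusions}\label{appendix}

By \eqref{eq:lyap}, every $b\in\fD$ has a Lyapunov function $V\to\infty$ with $\cA_bV\le-1$ outside a ball. The following classical facts therefore apply. For (1), see \cite{Ver81} and \cite[Chapter~2]{Krylov}, combined with localisation. For (2) and (3), see \cite[Chapters~1, 2, 4 and~5]{BKRS}.

\begin{theorem}\label{thm:classical}
Let $b\in\fD$ and $d<q<\infty$.
\begin{enumerate}
\item Equation \eqref{eq:sde} has a unique global strong solution. It is a strong Markov process with absolutely continuous transition probabilities. It\^o's formula holds for functions in $W^{2,q}_{\rm loc}$.
\item The process has a unique stationary probability measure. Its density $f_b$ is positive, continuous and in $W^{1,q}_{\rm loc}$. It is the only probability density such that
\begin{equation}\label{eq:stationary}
\int(\cA_bv)\,f_b\,dx=0\qquad\text{for all }v\in C_c^\infty(\bR^d).
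\end{equation}
By approximation, \eqref{eq:stationary} also holds for compactly supported $v\in W^{2,q}$. If $d=1$, then $f_b(x)$ is proportional to $\exp(2\int_0^xb)$.
\item If $F\in L^\infty_{\rm loc}$ and $v\in W^{1,2}_{\rm loc}$ solves $\frac12\Delta v=\dv(bv+F)$ weakly, then
\begin{equation}\label{eq:local}
\norm{v}_{C^{1/2}(B_R)}\le C\big(\norm{v}_{L^1(B_{R+1})}+\norm{F}_{L^\infty(B_{R+1})}\big),
\end{equation}
where $C$ depends only on $d$, $R$ and an upper bound for $\norm{b}_{L^\infty(B_{R+1})}$.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:poisson} uses the weak and strong maximum principles for $W^{2,q}_{\rm loc}$ solutions, the interior $W^{2,q}$ estimates, and the solvability of the Dirichlet problem on balls for $\cA_b$ with bounded $b$. These are \cite[Theorems~9.1, 9.6, 9.11 and~9.15]{GT}. For Girsanov's theorem, the It\^o--Tanaka formula and scale functions, see \cite{RY}.

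\end{document}
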